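\documentclass[conference]{IEEEtran}

\usepackage{amssymb, amsmath}
\usepackage{amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\av}[1]{\langle #1 \rangle}

\begin{document}

\title{The Price of Packetization under Optimal Scheduling: The Network Case with Poisson Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider store-and-forward networks of equal capacity nodes fed by independent Poisson flows. A packet keeps its length along its route, and its transmission cannot be interrupted. Standard delay bounds charge it one maximum-length transmission at every hop. How much of this charge can the best scheduler avoid? Let packet lengths lie in $[1,R]$, let all routes have $H\ge R$ hops, and divide the mean delay by the mean total transmission time. We prove that, at a fixed load $\rho$ with $1/(K+1)<\rho<1/K$, the optimal ratio in the worst network is $\Theta(R^{1/K})$. If all nodes carry the same mix of lengths, it is $\Theta(1+\log R)$ at every fixed load below one. For finitely many lengths, long routes and vanishing load, the slowdowns $s_k$ that can be guaranteed with high probability, whatever the lengths and the network, have the exact boundary $\sum_k 1/s_k=1$. The upper bounds are attained by a centralized online scheduler that lets nodes idle. The lower bounds hold on feed-forward networks, even for schedulers that know the future.
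\end{abstract}

\section{Introduction} \label{sec-1}

Network calculus derives delay bounds for packet networks from bounds on traffic and service \cite{NetCal}\cite{SNetCal}. Packets enter these bounds through a term $L^{max}/C$ at each node, where $L^{max}$ is the largest packet length and $C$ the capacity \cite{NetCal}\cite{PG93}. The term is there because a packet may have to wait for a transmission that cannot be interrupted. Jiang \cite{Jiang13} asked how the packet length distribution and the independence of flows can be used to improve on this worst-case treatment. He studied a single work-conserving node, with the scheduling between flows unspecified, and left the network case open.

For networks, two extremes are understood. If transmissions can be interrupted at will, processor sharing gives independent Poisson flows a mean delay of at most $1/(1-\rho)$ times their own transmission time, in any topology with load at most $\rho$ \cite{Kelly79}. If they cannot, and the nodes are first in first out (FIFO), short packets collect behind long ones and travel at their speed \cite{Boxma79}\cite{Burchard11}. Which of the two reflects the true cost of packetization? Can some scheduler make the delay per hop proportional to the packet's own length? If not, what is the best possible bound, and how does it depend on the load?

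This paper answers these questions for independent Poisson flows on long routes. Call the ratio of delay to total transmission time the {\em slowdown}, and let $R$ bound the ratio of the largest to the smallest packet length. There are three results.

(i) Suppose routes have $H\ge R$ hops and the load is fixed, with $1/(K+1)<\rho<1/K$. Then the optimal mean slowdown in the worst network is $\Theta(R^{1/K})$ (Theorem \ref{th-stair}). So above load $1/2$, no scheduler improves the order of the term $L^{max}/C$ in every network. The exponent drops to $1/2$ at load $1/2$, to $1/3$ at load $1/3$, and so on.

(ii) If all nodes carry the same mix of packet lengths, the same quantity is $\Theta(1+\log R)$ at every fixed $\rho<1$ (Theorem \ref{th-log}).

(iii) The cost does not vanish with the load. For $K$ packet lengths, in the limit of long routes and then light traffic, slowdowns $s_1,\dots,s_K$ can be guaranteed with high probability for all lengths and networks if $\sum_k 1/s_k<1$, and they cannot if $\sum_k 1/s_k>1$ (Theorem \ref{th-kraft}).

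The three results have one cause. In suitable networks, packets of very different lengths can move quickly only by taking turns, across many nodes at once. Let $\rho_k$ be the largest load that the $k$th length puts on any node. Taking turns gives mean slowdowns $s_k$, apart from a delay that is paid only once, whenever
\begin{equation}\label{eq-suff}
\textstyle\sum_k (\rho_k+1/s_k)<1 .
\end{equation}
Conversely, for well separated lengths, there are feed-forward networks in which every scheduler that meets the slowdowns $s_k$ with high probability needs, up to a small error,
\begin{equation}\label{eq-nec}
\textstyle\sum_k \max\{\rho_k,\,1/s_k\}\le 1 .
\end{equation}
In (\ref{eq-nec}), the loads add up {\em even when they sit on different nodes}. This converse, Theorem \ref{th-conv}, is the main technical contribution.

Sec.~\ref{sec-2} defines the model, Sec.~\ref{sec-3} recalls the known results that are used, and Sec.~\ref{sec-4} explains the obstacles. Sec.~\ref{sec-5} and Sec.~\ref{sec-6} establish (\ref{eq-suff}) and (\ref{eq-nec}), from which Sec.~\ref{sec-7} deduces (i)--(iii). Examples, related work and conclusions follow in Secs.~\ref{sec-8}--\ref{sec-10}.

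\section{The System Model and Notation} \label{sec-2}

A network has finitely many nodes and flows, runs in continuous time, and is empty at time $0$. Every node has capacity $C=1$ and an unlimited buffer. A flow $f$ has a route of $H^f$ distinct nodes and a packet length $l^f$. Its packets arrive as a Poisson process of rate $\lambda^f$, independently of the other flows. A Poisson source with i.i.d.\ lengths from a finite set is treated as several such flows. The network is {\em feed-forward} if its nodes can be ordered so that every route is increasing.

The {\em load} of a set of flows at a node is the sum of $\lambda^f l^f$ over those of them that visit the node. The network has load at most $\rho$ if the total load at every node is at most $\rho$. It has a {\em common mix} if each packet length accounts for the same fraction of the load at every node. This holds, for instance, when all sources draw their lengths from one distribution.

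A {\em scheduler} chooses when each packet starts at each node of its route. A packet of length $l$ that starts at time $u$ occupies the node throughout $[u,u+l)$, and a node serves one packet at a time. A packet can start only after it has arrived and has finished at the preceding node. There is no other constraint: a scheduler may idle, randomize, see the whole network and know all future arrivals. It is {\em online} if it does not use future arrivals.

The delay of a packet runs from its arrival to the end of its last transmission. We write $D^f_t$ for the delay of a typical packet of flow $f$ arriving in $[0,t)$. That is, $P\{D^f_t>\tau\}$ is the expected number of such packets with delay above $\tau$, divided by $\lambda^f t$. For a class $k$ of flows, $D_{k,t}$ is defined in the same way.

\begin{definition}\label{def-price}
If all routes have $H$ nodes, the mean slowdown of a scheduler is
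\begin{equation}
\sigma=\limsup_{t\to\infty}\frac{\sum_f\lambda^f E[D^f_t]}{H\sum_f\lambda^f l^f}\;\ge 1 .
\end{equation}
The price of packetization $\Gamma(R,\rho,H)$ is the supremum, over all such networks with lengths in $[1,R]$ and load at most $\rho$, of the infimum of $\sigma$ over all schedulers. When the supremum is restricted to networks with a common mix, we write $\Gamma_0(R,\rho,H)$.
\end{definition}

\section{Queueing Network Basics} \label{sec-3}

A processor sharing (PS) server of rate $r$ that holds $q$ packets serves each at rate $r/q$. The following is the classical product form theorem \cite{BCMP75}\cite{Kelly79}, in the version for arbitrary service distributions \cite{Barbour76}.

\begin{proposition}\label{pr-pf}
Let finitely many independent Poisson flows follow fixed routes through PS servers of rate $r$, with constant delays between servers. Put $\varrho^f=\lambda^fl^f/r$. Let $\varrho_e$ be the sum of $\varrho^f$ over the flows visiting server $e$, and assume $\varrho_e<1$ for all $e$. Then the network has a stationary regime in which server $e$ holds $q$ packets with probability $(1-\varrho_e)\varrho_e^q$. Given $q$, the expected number of these that belong to a visiting flow $f$ is $q\varrho^f/\varrho_e$.
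\end{proposition}

We also use the general form of Little's law \cite{BB03}. If, in a stationary system, each packet of flow $f$ accumulates a non-negative cost over time, then the mean total cost rate equals $\lambda^f$ times the mean cost of a packet.

With $r=1$, these two facts bound the mean delay of flow $f$ under PS by $H^fl^f/(1-\rho)$. Any growth of $\Gamma$ with $R$ is therefore caused by non-preemption.

\section{The Difficulties}\label{sec-4}

\subsection{A Pitfall}

It is tempting to expect that light load, together with priority for short packets, makes blocking negligible. The following elementary form of the known convoy effect \cite{Boxma79}\cite{Burchard11} shows otherwise.

\begin{proposition}\label{pr-wc}
Let two flows, of lengths $1$ and $R$ and each of load $\rho/2\in(0,1/2)$, traverse the same $H$ nodes in tandem. Every work-conserving scheduler has $\sigma\ge R/2-o(1)$ as $H\to\infty$.
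\end{proposition}

\begin{proof}
At any node after the first, a packet of length $l$ arrives at least $l$ time units after its predecessor. By induction, the work at that node just after an arrival is at most $R$. A long packet therefore finds the node empty, starts at once, and is not overtaken.

Suppose a long packet finds the first node empty at time $u$. Then no later arrival leaves the tandem before $u+HR$. Such times $u$ form a renewal process with finite mean spacing, which depends neither on $H$ nor on the scheduler. Hence the mean delay is at least $(1-o(1))HR$, while the mean packet length is below $2$.
\end{proof}

Any improvement on order $R$ must thus make nodes wait although they have work.

\subsection{Difficulty in Bounding Every Scheduler}

Once idling is allowed, blocking at one node says little about a route. A scheduler can hold short packets at their sources, release them in a batch, and clear each node just before the batch reaches it. The batch then waits for long packets once, and not at every hop.

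A lower bound has to exclude all coordination of this kind. We use random routes, so that no pattern of busy nodes suits many short packets. We also use routes on many spatial scales, so that the packets of a lightly loaded class cannot all travel in one batch.

\section{Delay Bounds: The Gated Scheduler} \label{sec-5}

Divide the flows into classes $1,\dots,K$. Suppose that class $k$ has packet lengths at most $l_k$, and load at most $\rho_k$ at every node. Put $\chi_k=0$ if all its packets have the same length, and $\chi_k=1$ otherwise. Choose rates $r_k>\rho_k$ with $\sum_kr_k<1$, and set
\begin{equation}\label{eq-cycle}
T_0=\frac{\sum_kl_k}{1-\sum_kr_k}.
\end{equation}

\subsection{The Scheduler}

The scheduler treats each class $k$ in three steps.

{\em Step 1.} It simulates a reference network that carries class $k$ alone. Every node is a PS server of rate $r_k$ followed by a constant delay $\chi_kl_k/r_k$. The simulation is started in its stationary regime, with fictitious packets, and is then fed by the real arrivals.

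{\em Step 2.} It computes a non-preemptive {\em slow schedule} for the real packets, on nodes of rate $r_k$. A packet becomes eligible at a node when it reaches the corresponding PS server. A free node starts the eligible unsent packet that completes first at that server. This order is known online, since PS preserves the order of the remaining lengths.

The next lemma is the argument of Parekh and Gallager \cite{PG93}. It shows that a packet finishes in the slow schedule no later than it becomes eligible at its next node.

\begin{lemma}\label{lm-pg}
If packet $p$ completes at a PS server at time $c_p$, its slow transmission at that node ends by $c_p+\chi_kl_k/r_k$.
\end{lemma}

\begin{proof}
Take the longest run of back-to-back transmissions that ends with $p$ and contains only packets with PS completion time at most $c_p$. Let it begin at time $v$. If the node is idle just before $v$, put $u=v$. Otherwise the run directly follows a packet $p'$ with $c_{p'}>c_p$, and we let $u\ge v-l_k/r_k$ be the start of $p'$.

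In both cases, no packet of the run was eligible before $u$. The PS server thus serves all of them within $[u,c_p]$, so the run lasts at most $c_p-u$ and ends by $c_p+v-u$. If all lengths are equal, the second case cannot occur, because $p'$ reaches the server no later than $p$, which gives $c_{p'}\le c_p$.
\end{proof}

{\em Step 3.} It replays the slow schedule at full speed. By (\ref{eq-cycle}), each cycle $[nT_0,(n+1)T_0)$ splits into consecutive {\em gates} of lengths $r_kT_0+l_k$, one for each class and common to all nodes. A slow transmission that starts at $u\in[nT_0,(n+1)T_0)$ is actually started $r_k(u-nT_0)$ time units after gate $k$ opens in the next cycle.

This transmission ends within its gate, so different classes never conflict. If one slow transmission ends before another starts, the same holds after the replay: either both are compressed by the same affine map, or they fall into different cycles. The actual start is later than $u$. Hence the result is a valid online scheduler, which we call the {\em gated scheduler}. It keeps each flow in FIFO order.

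\subsection{Delay Bounds}

\begin{theorem}\label{th-up}
In any network, under the gated scheduler, every flow $f$ of class $k$ satisfies, for all $t>0$,
\begin{equation}\label{eq-mean}
E[D^f_t]\le H^f\Big(\frac{l^f}{r_k-\rho_k}+\frac{\chi_kl_k}{r_k}\Big)+2T_0 .
\end{equation}
Moreover, with $\varrho=\rho_k/r_k$, for every integer $n\ge1$ and every $y>0$,
\begin{multline}\label{eq-tail}
P\Big\{D^f_t>\frac{H^f}{r_k}\big((n+y)l^f+\chi_kl_k\big)+2T_0\Big\}\\
\le\frac{\varrho^n}{y(1-\varrho)} .
\end{multline}
\end{theorem}

\begin{proof}
Let $V_e$ be the time that a typical packet of $f$ spends at PS server $e$. Put $U_e=r_kV_e/l^f$, and let $U$ be the average of $U_e$ over the route. A slow transmission that starts at $u$ actually ends by $u+2T_0$. With Lemma \ref{lm-pg}, this gives
\begin{equation}\label{eq-path}
D^f_t\le\frac{H^f}{r_k}(Ul^f+\chi_kl_k)+2T_0 .
\end{equation}

Let $q(s)$ be the number of packets at server $e$ at time $s$. Over the packet's stay, $r_k\,ds/(l^fq(s))$ is a probability measure, and under it $q(s)$ has mean $U_e$. For non-negative, non-decreasing and convex $\psi$, Jensen's inequality gives
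$$
\psi(U_e)\le\frac{r_k}{l^f}\int\frac{\psi(q(s))}{q(s)}\,ds ,
$$
where the integral is over the stay. By Little's law and Proposition \ref{pr-pf}, this integral has mean
$$
\frac1{\lambda^f}\cdot\frac{\varrho^f}{\varrho_e}\sum_{q\ge1}(1-\varrho_e)\varrho_e^q\,\psi(q).
$$
Since $\varrho^f=\lambda^fl^f/r_k$ and $\varrho_e\le\varrho$, we get $E[\psi(U_e)]\le E[\psi(N)]$, where $P\{N=q\}=(1-\varrho)\varrho^{q-1}$ for $q\ge1$. By convexity, $E[\psi(U)]\le E[\psi(N)]$ as well. In particular, $E[U]\le1/(1-\varrho)$ and $E[(U-n)^+]\le\varrho^n/(1-\varrho)$. Both claims now follow from (\ref{eq-path}), the second by Markov's inequality.
\end{proof}

{\bf Remark:} With one length per class and $r_k=\rho_k+1/s_k$, the mean delay is at most $s_kH^fl_k+2T_0$. This is the statement behind (\ref{eq-suff}). The lengths of the other classes appear only in $T_0$, which is paid once.

\section{Delay Bounds: A Limit on Every Scheduler} \label{sec-6}

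We now show that, in general, taking turns cannot be avoided. Fix $K\ge2$, lengths $l_1<\dots<l_K$, loads $\rho_k\in(0,1)$, slowdowns $s_k\ge1$ and a tolerance $\eta\in(0,1)$. Class $k$ consists of the packets of length $l_k$. Put
\begin{gather*}
n_k=\rho_ks_k,\qquad c_k=\min\{1,n_k\},\qquad \nu=\min_kc_k,\\
\alpha_k=\rho_k/c_k=\max\{\rho_k,1/s_k\},\qquad \alpha=\textstyle\sum_k\alpha_k .
\end{gather*}
By Little's law, $n_k$ is the number of packets per node that corresponds to load $\rho_k$ and slowdown $s_k$. Call class $k$ {\em dense} if $n_k\ge1$, and {\em sparse} otherwise.

\subsection{The Network}

The construction depends on the route length $H$ and on two integers $J$ and $m$. Give one {\em level} to each dense class and $J$ levels to each sparse class. Number the levels $1,\dots,d$ so that those of class $1$ come first, then those of class $2$, and so on.

A {\em cell} is a vector $z\in\{1,\dots,H\}^d$. An {\em $i$-block} is a set of all cells with given coordinates $z_1,\dots,z_i$. The $0$-block is the set of all cells. Nodes are placed in the cells in {\em groups} of $m$, in one of two ways:
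\begin{itemize}
\item In the {\em shared} network, each cell has one group, which is the {\em home group} of every class. We put $\kappa=1$.
\item In the {\em split} network, each cell has $K$ groups, and the $k$th is the home group of class $k$. We put $\kappa=\eta/(8K)$.
\end{itemize}

With $M=mH^d$, packets of class $k$ arrive as a Poisson process of rate
$$
\Lambda_k=\rho_kM/(Hl_k).
$$
Each packet $p$ independently draws a route as follows. It picks a uniform level $i$ of its class and a uniform $(i-1)$-block. Let $Q(p,h)$ be the $i$-block inside it that has $z_i=h$. Independently for $h=1,\dots,H$, hop $h$ picks a uniform cell of $Q(p,h)$, then a group in that cell, then a uniform node of that group. In the split network, each group other than the home group is picked with probability $\kappa$.

Sorting the packets by class and route yields finitely many independent Poisson flows. Cells increase lexicographically along every route, so the network is feed-forward. In the shared network, class $k$ has load $\rho_k$ at every node. In the split network, it has load $(1-(K-1)\kappa)\rho_k$ at its home nodes and $\kappa\rho_k$ at the others. In particular, if all $\rho_k$ equal $\rho$, every node of the split network has total load $\rho$.

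\subsection{The Inequality}

\begin{theorem}\label{th-conv}
Let $b=(10^4/(\kappa\nu\eta^2))^4$. Suppose that, for each $k<K$,
$$
\frac{l_{k+1}}{l_k}\ge\begin{cases}b&\text{if class $k$ is sparse},\\ b\,s_k&\text{if class $k$ is dense},\end{cases}
$$
and let $H\ge l_K/l_1$. Then, for the shared network as well as for the split network, there are $J$, $m$ and $T>0$ such that every scheduler satisfies
\begin{equation}\label{eq-conv}
\sum_{k=1}^K\big(P\{D_{k,t}\le s_kHl_k\}-\eta\big)\max\Big\{\rho_k,\frac1{s_k}\Big\}\le1
\end{equation}
for $t=T,2T,3T,\dots$.
\end{theorem}

The proof rests on two lemmas. Lemma \ref{lm-spread} limits how active a class can be at one time and place, so that class $k$ needs a fraction $\alpha_k$ of the time. Lemma \ref{lm-excl} says that two classes are almost never active together. We first fix the notation.

Put $\Delta_k=s_kHl_k$ and $\Delta=\max_k\Delta_k$, and note that $\Lambda_k\Delta_k=n_kM$. Choose $\xi>0$ with
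\begin{equation}\label{eq-xi}
\xi\le\min\{\tfrac12,\rho_1,\dots,\rho_K\},\qquad \xi\Big(1+\frac{6K}{\nu}\Big)\le\frac{\eta\alpha}{16}.
\end{equation}
Set $T=\Delta/\xi$ and $J=\lceil H/\xi^2\rceil$. Only $m$ remains free, and it will tend to infinity.

Consider only the packets that arrive in $[0,T)$. By the uniform law of large numbers for Poisson processes, the following two events have probability tending to one.
\begin{itemize}
\item[(A1)] For every class $k$, level $i$ of that class, $(i-1)$-block and time interval $I$, at most
$$
(|I|+\xi\Delta_k)\,\Lambda_k/(J_kH^{i-1})
$$
packets arrive in $I$ and pick that level and block. Here $J_k\in\{1,J\}$ is the number of levels of class $k$.
\item[(A2)] For every $k$, at most $\eta\Lambda_kTH/4$ hops of class $k$ are outside its home groups.
\end{itemize}
Under (A1), class $k$ has at most $2\Lambda_kT$ packets, and hence at most $2\rho_kMT/l_k$ hops.

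Take any schedule of these packets. A packet of class $k$ is {\em prompt} if its delay is at most $\Delta_k$. Prompt packets finish by $T+\Delta$. The {\em $k$-windows} are the intervals $[n\tau_k,(n+1)\tau_k)$, $n\ge0$, where $\tau_k=\eta l_k/8$. A hop of class $k$ is {\em active} in a $k$-window, and at each time in that window, if its packet is prompt, its node is in a home group of class $k$, and its transmission covers the whole window.

For a function $F$ on the cells, $\av{F}$ is its average over all cells and $\av{F}_Q$ its average over a block $Q$. Let $e_Q$ equal $1/(m|Q|)$ on $Q$ and $0$ elsewhere, so that
\begin{equation}\label{eq-eq}
\av{e_QF}=\av{F}_Q/M .
\end{equation}
The {\em activity} of class $k$ at time $s$ is the function on cells
$$
g_k(s)=\sum e_{Q(p,h)},
$$
where the sum is over the hops $(p,h)$ of class $k$ that are active at $s$.

\begin{lemma}\label{lm-spread}
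Assume (A1). Let class $k$ be sparse and let $\theta\in\{1,2\}$. Take any set of packets of class $k$ that arrive in an interval of length $\theta\Delta_k$, and any one hop $h(p)$ of each. Then $F=\sum_pe_{Q(p,h(p))}$ satisfies
$$
\av{(F-(\theta+\xi)n_k)^+}\le(\theta+\xi)\xi .
$$
\end{lemma}

\begin{proof}
Let $F_i$ be the contribution of the packets of level $i$. It depends only on $z_1,\dots,z_i$. Let $\bar F_i$ be its average over $z_i$. On an $(i-1)$-block $Q$, the value of $\bar F_i$ is the number of these packets that picked $Q$, divided by $m|Q|=M/H^{i-1}$. By (A1),
$$
\bar F_i\le a:=(\theta+\xi)n_k/J .
$$
Hence $F_i\le Ha$ and $\av{F_i^2}\le Ha^2$. For a uniform cell, the terms $F_i-\bar F_i$ are martingale differences, so they are orthogonal. Therefore
$$
\Big\langle\Big(F-\sum_i\bar F_i\Big)^2\Big\rangle\le JHa^2\le(\theta+\xi)^2\xi^2,
$$
where we used $n_k<1$ and $H/J\le\xi^2$. Since $\sum_i\bar F_i\le(\theta+\xi)n_k$, the Cauchy--Schwarz inequality completes the proof.
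\end{proof}

\begin{lemma}\label{lm-excl}
Under the assumptions of Theorem \ref{th-conv}, with probability tending to one as $m\to\infty$, every schedule satisfies, for all $j<k$,
\begin{equation}\label{eq-excl}
\int\av{g_j(s)g_k(s)}\,ds\le\frac{214}{\kappa\eta}\,b^{-(k-j)/4}(\rho_j+\rho_k)\,T .
\end{equation}
\end{lemma}

Lemma \ref{lm-excl} is proved in the appendix. Its event concerns all schedules at once, which is why knowledge of the future does not help.

\begin{proof}[Proof of Theorem \ref{th-conv}]
Assume (A1), (A2) and the event of Lemma \ref{lm-excl}, and fix a schedule. Let $\pi_k\Lambda_kT$ be the number of prompt packets of class $k$, so that $\pi_k\le2$. All integrals below are over $[0,T+\Delta]$.

Each home hop of a prompt packet is active for a time of at least $l_k-2\tau_k=(1-\eta/4)l_k$. By (A2) and (\ref{eq-eq}),
\begin{align}
\int\av{g_k(s)}\,ds&\ge(1-\eta/4)(\pi_k-\eta/4)\rho_kT\nonumber\\
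&\ge(\pi_k-3\eta/4)\rho_kT. \label{eq-mass}
\end{align}

Next, at every time $s$,
\begin{equation}\label{eq-cap}
\av{(g_k(s)-c_k)^+}\le3\xi .
\end{equation}
Indeed, a dense class has a single level $i$, and an $i$-block $Q$ contains only $m|Q|$ of its home nodes. Thus $g_k(s)\le1=c_k$. For a sparse class, the packets active at $s$ arrived in $[s-\Delta_k,s]$ and have one active hop each. Then (\ref{eq-cap}) follows from Lemma \ref{lm-spread} with $\theta=1$.

Put $u_k=\min\{1,g_k/c_k\}$. From (\ref{eq-mass}), (\ref{eq-cap}) and $T+\Delta\le2T$,
\begin{equation}\label{eq-low}
\sum_k\int\av{u_k}\,ds\ge T\sum_k\alpha_k\Big(\pi_k-\frac{3\eta}4\Big)-\frac{6K\xi T}{\nu}.
\end{equation}
We have $(\rho_j+\rho_k)/(c_jc_k)\le(\alpha_j+\alpha_k)/\nu$. Summing the geometric series in (\ref{eq-excl}) therefore gives
\begin{equation}\label{eq-pairs}
\sum_{j<k}\int\av{u_ju_k}\,ds\le\frac{214}{\kappa\eta\nu}\cdot4b^{-1/4}\alpha T\le\frac{\eta\alpha T}{8}.
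\end{equation}

Any numbers $u_k\in[0,1]$ satisfy
$$
\sum_ku_k\le1+\sum_{j<k}u_ju_k,
$$
because both sides are affine in each variable and the inequality holds on $\{0,1\}^K$. Average this over the cells and integrate over time, with $T+\Delta=(1+\xi)T$. By (\ref{eq-low}), (\ref{eq-pairs}) and (\ref{eq-xi}),
\begin{equation}\label{eq-good}
\sum_k\alpha_k\pi_k\le1+\tfrac{15}{16}\eta\alpha .
\end{equation}

The assumed events fail with probability tending to zero. In all cases, $\pi_k$ is at most a Poisson variable divided by its mean, and this ratio has a bounded second moment as $m\to\infty$. By the Cauchy--Schwarz inequality, the failure event contributes at most $\eta/16$ to each $E[\pi_k]$ once $m$ is large, whatever the scheduler. Thus $\sum_k\alpha_kE[\pi_k]\le1+\eta\alpha$, which is (\ref{eq-conv}) for $t=T$.

The same argument applies to the packets arriving in any interval $[nT,(n+1)T)$, since a schedule stays valid when the other packets are deleted. Averaging over these intervals finishes the proof.
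\end{proof}

\section{The Price of Packetization} \label{sec-7}

We now combine Theorems \ref{th-up} and \ref{th-conv}. In each result, the upper bound is achieved online and holds for every flow, and the lower bound is witnessed by a feed-forward network.

\subsection{Arbitrary Networks}

\begin{theorem}\label{th-stair}
Let $K\ge1$ be an integer and $1/(K+1)<\rho<1/K$. There are $c,c'>0$, depending only on $\rho$, such that for all $R\ge1$ and $H\ge R$,
\begin{equation}
c\,R^{1/K}\le\Gamma(R,\rho,H)\le c'R^{1/K}.
\end{equation}
\end{theorem}

\begin{proof}
For the upper bound, cut $[1,R]$ into $K$ classes at the points $l_k=R^{k/K}$. Take $\rho_k=\rho$ and $r_k=(\rho+1/K)/2$. Then $r_k\ge1/(2K)$, and $l_k\le R^{1/K}l^f$ for each flow $f$ of class $k$. So (\ref{eq-mean}) gives
$$
E[D^f_t]\le2KH^fl^f\Big(R^{1/K}+\frac1{1-K\rho}\Big)+\frac{4KR}{1-K\rho}.
$$
Since $R\le H\le Hl^f$, the upper bound follows.

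For the lower bound, use the split network with $K+1$ classes, lengths $l_k=R^{(k-1)/K}$ and loads $\rho_k=\rho$. Every node has total load $\rho$. Put
$$
\eta=\frac12\Big(1-\frac1{(K+1)\rho}\Big)>0,
$$
and let $b$ be the constant of Theorem \ref{th-conv} for $\nu=1$. It depends only on $\rho$. Take $s_k=s=R^{1/K}/b$ for all $k$.

If $s<1/\rho$, then $\Gamma\ge1\ge\rho s$ and we are done. Otherwise all classes are dense and Theorem \ref{th-conv} applies. By (\ref{eq-conv}), the average over $k$ of $P\{D_{k,t}\le sHl_k\}$ is at most
$$
\eta+\frac1{(K+1)\rho}=1-\eta .
$$
All classes have the same $\Lambda_kl_k$, so the ratio in Definition \ref{def-price} is the average over $k$ of $E[D_{k,t}]/(Hl_k)$. Hence $\sigma\ge\eta s$.
\end{proof}

\subsection{Networks with a Common Mix}

\begin{theorem}\label{th-log}
Let $0<\rho<1$. There are $c,c'>0$, depending only on $\rho$, such that for all $R\ge1$ and $H\ge R$,
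\begin{equation}
c\,(1+\log R)\le\Gamma_0(R,\rho,H)\le c'(1+\log R).
\end{equation}
\end{theorem}

\begin{proof}
For the upper bound, let class $k$ consist of the lengths in $[2^{k-1},2^k)$, for $k\le K=1+\lfloor\log_2R\rfloor$, and put $l_k=2^k$. Because the mix is common, the bounds $\rho_k$ can be chosen with $\sum_k\rho_k=\rho$. Take $r_k=\rho_k+(1-\rho)/(2K)$. As $l_k\le2l^f$ and $\sum_kl_k\le4R$, (\ref{eq-mean}) gives
$$
E[D^f_t]\le\frac{6KH^fl^f+16R}{1-\rho}.
$$

For the lower bound, let $b$ be the constant of Theorem \ref{th-conv} for $\kappa=1$, $\eta=1/4$ and $\nu=\rho/4$. It does not depend on the number of classes. Now put $K=1+\lfloor\log_bR\rfloor$. We claim that $\Gamma_0\ge K/8$, which is trivial for $K<4$.

For $K\ge4$, use the shared network with $l_k=b^{k-1}$, $\rho_k=\rho/K$ and $s_k=K/4$. It has a common mix and load $\rho$, and all classes are sparse with $n_k=\rho/4$. By (\ref{eq-conv}), the average over $k$ of $P\{D_{k,t}\le s_kHl_k\}$ is at most $1/2$. As in the previous proof, $\sigma\ge K/8$.
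\end{proof}

\subsection{Light Traffic}

For stochastic delay bounds in light traffic, the two theorems agree in the constant as well as in the order.

\begin{definition}
Slowdowns $s_1,\dots,s_K\ge1$ are attainable in light traffic if, for every $\varepsilon>0$, there is $\rho\in(0,1)$ with the following property. For any lengths $l_1<\dots<l_K$ and all sufficiently large $H$, depending on the lengths, every network with these lengths, routes of $H$ nodes and load at most $\rho$ has a scheduler with
$$
\limsup_{t\to\infty}P\{D_{k,t}>s_kHl_k\}\le\varepsilon\quad\text{for all }k .
$$
\end{definition}

\begin{theorem}\label{th-kraft}
The slowdowns $s_1,\dots,s_K$ are attainable in light traffic if $\sum_k1/s_k<1$. They are not attainable if $\sum_k1/s_k>1$.
\end{theorem}

\begin{proof}
In the first case, choose $y>0$ so that the rates $r_k=(1+2y)/s_k$ sum to less than one. Apply (\ref{eq-tail}) with $n=1$, $\chi_k=0$ and $\rho_k=\rho<\min_kr_k$. For large $H$, the threshold $(1+y)Hl_k/r_k+2T_0$ is at most $s_kHl_k$. It is exceeded with probability at most $\rho/(y(r_k-\rho))$, which tends to zero with $\rho$.

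In the second case, choose $\eta>0$ with $(1-2\eta)\sum_k1/s_k>1$, and put $\varepsilon=\eta$. Given $\rho$, take the shared network with $\rho_k=\rho/K$ and $l_{k+1}=bs_kl_k$. For every $H\ge l_K/l_1$, a scheduler with the required bounds would contradict (\ref{eq-conv}).
\end{proof}

\section{Examples} \label{sec-8}

\subsection{Two Lengths and the Threshold at One Half}

Let all packets have length $1$ or $R$. At any load $\rho<1/2$, take $r_1=r_2=(1+2\rho)/4$ in Theorem \ref{th-up}. In every topology,
$$
E[D^f_t]\le\frac{4H^fl^f+4(R+1)}{1-2\rho}.
$$
A short packet thus has mean delay $O(H+R)$. On the tandem of Proposition \ref{pr-wc}, every work-conserving scheduler gives it a delay of order $HR$.

The lower bound of Theorem \ref{th-stair} for $K=1$ uses only these two lengths. So with two lengths and $H\ge R$, the worst-case optimal slowdown is bounded independently of $R$ below load $1/2$, and is $\Theta(R)$ above it.

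\subsection{Two Lengths in Light Traffic}

For $K=2$, the boundary in Theorem \ref{th-kraft} is $(s_1-1)(s_2-1)=1$. A guarantee that is valid for all networks and lengths cannot give both classes a slowdown below $2$, however small the load. If it keeps the short packets within $10\%$ of their transmission time, it must allow the long ones a slowdown of at least $11$. With preemption, both slowdowns tend to $1$.

\section{Discussion and Related Work} \label{sec-9}

The question of combining packetization with flow independence in a network is taken from \cite{Jiang13}, although no result of that paper is used here. Tandems in which packets keep their lengths were analyzed in \cite{Boxma79}. Superlinear growth of delay with the path length was established in \cite{Burchard11} for exponentially bounded traffic, and in \cite{LiebeherrBC12} for heavy tails. The lower bounds in those works concern packets served in FIFO order. Theorem \ref{th-conv} applies to every scheduler, and hence limits any delay bound that claims to hold for all feed-forward networks.

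The gated scheduler is assembled from known parts. Emulating a product form network is the method of \cite{EMPS06}\cite{SWZ14}, Lemma \ref{lm-pg} comes from \cite{PG93}, and network-wide frames go back at least to \cite{Golestani91}. The new point is that so rigid a scheme has the optimal worst-case order, and in light traffic the optimal constant.

The closest work on lower bounds is in static scheduling. For unit packets, the makespan is within a constant factor of congestion plus dilation \cite{LMR94}. Feige and Scheideler \cite{FS02} showed that unequal operation lengths can cost an almost logarithmic factor, and Mastrolilli and Svensson \cite{MS11} extended this to flow shops; see \cite{Flow27} for recent tight approximability bounds. The idea that jobs with very different operation lengths cannot run in parallel is due to \cite{FS02}. A union bound over schedules on random routes was used by Rothvoss \cite{Rothvoss13}.

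The polynomial price in Theorem \ref{th-stair} has no counterpart for the makespan. If each job has one operation length in $[1,R]$, applying \cite{LMR94} to one octave of lengths after another loses only a factor $O(1+\log R)$. Under continuing arrivals, this is no longer possible in general, because a class of load $\rho$ needs a fraction $\rho$ of the time merely to keep up. The thresholds at $\rho=1/K$ come from this constraint.

The results have limits. They assume independent Poisson flows and equal capacities, and they are tight for long routes. The lower-bound networks are very large, and their routes depend on the packet length. The constant $b$ is huge and has not been optimized, so the lower bounds determine growth rates and give no estimate for present packet sizes. At $\rho=1/K$ with $K\ge2$, monotonicity in $\rho$ only places $\Gamma$ between the orders $R^{1/K}$ and $R^{1/(K-1)}$.

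\section{Conclusion} \label{sec-10}

For independent Poisson flows on long routes, we determined how much non-preemptive transmission costs under the best scheduler in the worst network. The mean slowdown has order $R^{1/K}$ for loads strictly between $1/(K+1)$ and $1/K$, and order $1+\log R$ when all nodes carry a common mix. In light traffic, the attainable slowdowns are described by the Kraft-type boundary $\sum_k1/s_k=1$. The exponents at the critical loads $1/K$ remain open, as does the question of what can be achieved by nodes that share no clock.

\section*{Appendix: Proof of Lemma \ref{lm-excl}}

It suffices to treat one pair $j<k$. Put
$$
\delta=b^{-(k-j)/2},\quad Y=\frac{2\rho_kMT}{\tau_k},\quad Z=\frac{(\rho_j+\rho_k)MT}{\eta\,l_j}.
$$
By assumption, $l_j/l_k\le\delta^2$. If class $j$ is dense, then even $s_jl_j/l_k\le\delta^2$. Since $\tau_k=\eta l_k/8$,
\begin{equation}\label{eq-Y}
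Y\le16\delta^2Z .
\end{equation}

Condition on the arrival times, classes, levels and blocks of all packets, and assume that they satisfy (A1). Then every $Q(p,h)$ is fixed, while the nodes of different hops are still independent. Class $j$ has at most $2\rho_jMT/l_j\le2Z$ hops.

Below, a {\em window} is a $k$-window that meets $[0,T+\Delta]$. We have $\tau_k\le l_K\le Hl_1\le\Delta_j$ and $T\ge2\Delta$, so there are at most $2T/\tau_k$ windows.

\vspace{2mm}
{\em Step 1: Patterns of busy nodes.}
A {\em pattern} gives each window $w$ a set $S_w$ of home nodes of class $k$, subject to two conditions:
\begin{itemize}
\item $\sum_w|S_w|\le Y$;
\item in each cell, $S_w$ has either no node or at least $\delta m$ nodes.
\end{itemize}
Let $\gamma_w(z)\in[0,1]$ be the number of nodes of $S_w$ in cell $z$, divided by $m$.

At most $Y/(\delta m)$ pairs of a window and a cell are non-empty, and each of them can be filled in at most $2^m$ ways. By (\ref{eq-Y}), the number of patterns is at most
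\begin{equation}\label{eq-pat}
C_0\,2^{Y/\delta}\le C_0\,2^{16\sqrt\delta Z}.
\end{equation}
Here $C_0$ counts the choices of the non-empty pairs, and it does not depend on $m$.

\vspace{2mm}
{\em Step 2: Relevant windows.}
Fix a pattern. Let $p$ be a packet of class $j$ with arrival time $a_p$. Call a window $w$ {\em relevant} to $p$ if it meets $[a_p,a_p+\Delta_j]$ and $\av{\gamma_w}_{Q(p,h)}\ge\delta$ for some $h$. Let $W_p$ be the number of windows relevant to $p$, and $W=\sum_pW_p$. We claim that
\begin{equation}\label{eq-W}
W\le96\,\delta Z .
\end{equation}

The packets to which a given window is relevant arrive in an interval of length $\Delta_j+\tau_k\le2\Delta_j$. By (A1), there are at most $3n_jM$ of them. If class $j$ is dense, this gives
$$
W\le\frac{2T}{\tau_k}\cdot3\rho_js_jM\le48\,\delta^2Z .
$$

Suppose class $j$ is sparse, and fix $w$. For each packet to which $w$ is relevant, choose a hop $h(p)$ with $\av{\gamma_w}_{Q(p,h(p))}\ge\delta$. Form $F$ as in Lemma \ref{lm-spread} with $\theta=2$. By (\ref{eq-eq}), the number of these packets is at most
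$$
\frac M\delta\av{F\gamma_w}\le\frac M\delta\big(3\av{\gamma_w}+3\xi\big)=\frac3\delta\big(|S_w|+\xi M\big).
$$
Summing over $w$ and using $\xi\le\rho_k$, we get $W\le6Y/\delta$. With (\ref{eq-Y}), this proves (\ref{eq-W}).

\vspace{2mm}
{\em Step 3: Timings.}
A {\em timing} for the pattern gives each packet $p$ of class $j$ integers
$$
0\le x_1\le y_1\le\dots\le x_{W_p}\le y_{W_p}\le H .
$$
It {\em assigns} the hops $h$ with $x_n<h\le y_n$ to the $n$th window relevant to $p$. Each hop is assigned at most once. The number of choices for $p$ is
$$
\binom{H+2W_p}{2W_p}\le(1+\delta)^H(1+1/\delta)^{2W_p},
$$
since a term in the binomial expansion of $(\frac1{1+\delta}+\frac\delta{1+\delta})^{H+2W_p}$ is at most one. Multiply over $p$, and use (\ref{eq-W}) and $\ln(1+1/\delta)\le\delta^{-1/2}$. The number of timings is then at most
\begin{equation}\label{eq-tim}
\exp\big(2\delta Z+2W/\sqrt\delta\big)\le\exp\big(194\sqrt\delta Z\big).
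\end{equation}

\vspace{2mm}
{\em Step 4: The union bound.}
For a pattern and a timing, put
$$
X=\sum\av{\gamma_w}_{Q(p,h)},
$$
where the sum is over the assigned hops $(p,h)$, and $w$ is the window of the hop. Under our conditioning, $X$ is deterministic. Call the pair {\em consistent} if no assigned hop has its node in the set $S_w$ of its window.

The node of hop $(p,h)$ lies in $S_w$ with probability $\kappa\av{\gamma_w}_{Q(p,h)}$, in the shared network as well as in the split one. By independence, the pair is consistent with probability at most $e^{-\kappa X}$. By (\ref{eq-pat}) and (\ref{eq-tim}), every consistent pair therefore satisfies
\begin{equation}\label{eq-X}
\kappa X\le210\sqrt\delta Z ,
\end{equation}
except with probability at most $C_0(2/e)^{16\sqrt\delta Z}$. This tends to zero, because $Z$ is proportional to $m$.

\vspace{2mm}
{\em Step 5: From a schedule to a consistent pair.}
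Assume that (\ref{eq-X}) holds for all consistent pairs, and take any schedule. Let $S^*_w$ be the set of nodes of the class $k$ hops that are active in $w$, and define $\gamma^*_w$ from it as in Step 1. Class $k$ has at most $2\rho_kMT/l_k$ hops, and each is active in at most $l_k/\tau_k$ windows. Hence $\sum_w|S^*_w|\le Y$. Deleting the nodes in the cells where $\gamma^*_w<\delta$ leaves a pattern $(S_w)$ with $\gamma^*_w\le\gamma_w+\delta$.

For each hop $(p,h)$ of a prompt packet of class $j$, consider the windows that meet its transmission. Let $w(p,h)$ be one of them that maximizes $\av{\gamma_w}_{Q(p,h)}$. The transmissions of a packet follow one another, so $w(p,h)$ is non-decreasing in $h$. We thus obtain a timing by assigning $(p,h)$ to $w(p,h)$ whenever that window is relevant to $p$, and assigning nothing for packets that are not prompt. The pair is consistent, because a node of $S_w$ transmits a packet of class $k$ throughout $w$.

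Let $Q=Q(p,h)$ for a hop of class $j$. The levels of class $k$ come after those of class $j$. Hence the block of a class $k$ hop lies inside $Q$ if the cell of that hop is in $Q$, and is disjoint from $Q$ otherwise. It follows that, for $s\in w$,
$$
\av{g_k(s)}_Q=\av{\gamma^*_w}_Q\le\av{\gamma_w}_Q+\delta .
$$
A hop of class $j$ is active for a time of at most $l_j$. By (\ref{eq-eq}),
$$
\int\av{g_j(s)g_k(s)}\,ds\le\frac{l_j}M\sum\Big(\av{\gamma_{w(p,h)}}_{Q(p,h)}+\delta\Big),
$$
where the sum is over the at most $2Z$ hops of prompt packets of class $j$. The averages of the assigned hops add up to $X$. Every other average is below $\delta$, since its window is not relevant to its packet. With (\ref{eq-X}),
$$
\int\av{g_j(s)g_k(s)}\,ds\le\frac{l_j}M(X+4\delta Z)\le\frac{214\sqrt\delta}{\kappa}\cdot\frac{l_jZ}M .
$$
Substituting the values of $\delta$ and $Z$ gives (\ref{eq-excl}). \hfill$\square$

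\end{document}
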